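\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{The Critical Batch Size of Drifting Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drifting models train a one-step generator with two softmax-weighted centroids, each computed at temperature $\tau$ from a minibatch of $n$ samples.
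These centroids are biased. Recent work corrects the bias pointwise, but leaves open its effect on the learned distribution.
We show that this effect is a phase transition at $n\asymp\tau^{-d}$, where $d$ is the intrinsic dimension of the data.
For \emph{every} continuous positive density on a compact manifold of dimension $d\ge3$, and for $\log(1/\tau)\lesssim n\lesssim\tau^{-d}$, the data distribution is an equilibrium with $\Omega(n)$ unstable modes.
Minibatch training with bounded outputs then converges to it with probability zero, from any initialization, even with unlimited data, an unrestricted generator and Robbins--Monro step sizes.
The same holds with Analytical Bias Correction and with any other fixed polynomial correction.
The threshold is sharp in order.
For every smooth positive density on the torus, small $\tau$ and $n\gtrsim\tau^{-d}$, the averaged dynamics with the standard Laplace kernel converges locally to the exact target, without any correction.
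For the Gaussian kernel, the uniform distribution is not learned at any batch size or temperature.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A drifting model~\cite{deng} learns a one-step generator by repeatedly moving its samples along a field.
The field pulls each sample toward a softmax-weighted centroid of data points and pushes it away from the corresponding centroid of generated points.
Both centroids are computed from minibatches of $n$ samples, and sample quality drops when $n$ is small~\cite{deng,abc}.

Zhang et al.~\cite{abc} showed that the minibatch centroid has an $O(1/n)$ bias, which their Analytical Bias Correction (ABC) lowers to $O(1/n^2)$.
These results concern one query at one training step.
They leave open the question that motivates them: \emph{at a given batch size, does training learn the data distribution?}
The size of the bias cannot answer it.
With equally many positives and negatives, the two biases cancel exactly when the generator matches the data.
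The data distribution is thus an equilibrium for every $n$, and what matters is whether it is \emph{stable}.

We show that subsampling can destroy this stability.
When $n\tau^d$ is small, the softmax selects the nearest sample in the batch.
A generated point at displacement $z$ from a query repels it only when no other negative is closer.
In units of the typical spacing $n^{-1/d}$, this has probability about $e^{-\lambda|z|^d}$, so the effective repulsion is $z\,e^{-\lambda|z|^d}$, whatever kernel was chosen.
For $d\ge3$ this force does not come from a positive definite potential, and it amplifies some density fluctuations.
A correction built from the softmax weights does not help, because it vanishes when one weight dominates.

Our contributions are the following.
\begin{enumerate}
\item We prove that every regular target of intrinsic dimension $d\ge3$ has $\Omega(n)$ unstable modes when $\log(1/\tau)\lesssim n\lesssim\tau^{-d}$, with or without bias correction (Theorem~\ref{thm:modes}).
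\item We prove that the stochastic training iteration then almost surely fails to converge to the target, from every initialization (Theorem~\ref{thm:fail}).
\item We prove that for $n\gtrsim\tau^{-d}$ and small $\tau$, the averaged dynamics of the uncorrected Laplace estimator converges locally to every smooth positive target on the torus (Theorem~\ref{thm:conv}). The critical batch size is therefore $\Theta(\tau^{-d})$.
\end{enumerate}

\subsection{Related Work}

\paragraph{Drifting models.}
Most theory concerns the population field, where $n=\infty$.
That field is related to score matching~\cite{lai,turan}, identifies the target for Gaussian and Laplace kernels~\cite{lee}, and is in general not conservative~\cite{franz}.
Turan et al.~\cite{turan} use a linearized Fourier analysis to show that fine scales are damped slowly.
St\'ephanovitch and Aamari~\cite{sa} prove lower bounds on the convergence rate at a fixed bandwidth.
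They also prove local convergence of a multi-bandwidth population flow near the uniform and Gaussian laws.
We show that at finite $n$ the damping can change sign, and our convergence theorem allows finite $n$, a single bandwidth and targets far from uniform.

For finite samples, Lai et al.~\cite{lai} point out the ratio bias that \cite{abc} quantifies.
Balasubramanian~\cite{bala} proves conditional, time-averaged bounds on the residual velocity of a finite particle system.
Local occupancy conditions involving $n\tau^d$ appear there as sufficient hypotheses.
These works do not decide whether minibatch training converges to the target.

\paragraph{Instability and stochastic approximation.}
Our proofs adapt several known ideas.
Bounded repulsive potentials whose Fourier transform changes sign are known in soft-matter physics to produce clusters~\cite{likos}.
We locate eigenvalues of a non-symmetric operator with a Hilbert--Schmidt version of an argument of Kahan~\cite{kahan}.
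Avoidance of unstable points by finite-dimensional stochastic approximation is due to Pemantle~\cite{pemantle}.
That theorem does not apply here, since the state is a function and the equilibria form an infinite-dimensional set.
We instead compare two coupled runs, an idea used by Jin et al.~\cite{jin} for saddle points, and track them with an indefinite Lyapunov form as in~\cite{dk}.
The last step of our convergence proof interpolates between two Sobolev energies, as Chizat et al.~\cite{chizat} do for kernel discrepancy flows.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Targets and kernels.}
The data lie on a set $\cM$ of one of two kinds.
Either $\cM\subset\RR^D$ is a compact $d$-dimensional $C^2$ submanifold, possibly with boundary and possibly with $d=D$, or $\cM$ is the torus $\TT^d=\RR^d/\ZZ^d$ and $D=d$.
The target $p$ has a continuous positive density on $\cM$, also written $p$.
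The kernel is $k(x,y)=\exp(-(|x-y|/\tau)^\kappa)$.
The case $\kappa=1$ is the Laplace kernel of~\cite{deng,abc}, and $\kappa=2$ is the Gaussian kernel.
On the torus, each sample stands for all its lifts to $\RR^d$, and sums over samples run over all lifts.

\textbf{Centroid estimators.}
For a query $x$ and a batch $Y=(y_1,\dots,y_n)$, put $\alpha_i=k(x,y_i)/\sum_jk(x,y_j)$, $T^0=\sum_i\alpha_iy_i$ and $s_m=\sum_i\alpha_i^m$.
We consider all estimators of the form
\begin{equation}\label{eq:est}
T(x;Y)=T^0+\sum_{m=2}^{m_0}P_m(s_2,\dots,s_{m_0})\sum_i\alpha_i^m\,(y_i-T^0),
\end{equation}
where the real polynomials $P_m$ do not depend on $n$ or $\tau$.
The standard centroid has $P_m=0$. ABC has $m_0=2$ and $P_2=1$.

\textbf{Training dynamics.}
A generator is a measurable map $g$ on a latent space with prior $\nu$.
We let it fit its stop-gradient regression target exactly:
\begin{equation}\label{eq:train}
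g_{t+1}=g_t+\eta_t\bigl[T(g_t;Y_t)-T(g_t;g_t(Z_t))\bigr],\qquad q_t=(g_t)_\#\nu .
\end{equation}
The positives $Y_t\sim p^{\otimes n}$ and the latents $Z_t\sim\nu^{\otimes n}$ of the negatives are fresh and independent at each step.
The step sizes are positive and deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
Averaging over batches gives the \emph{averaged flow}
\begin{equation}\label{eq:flow}
\partial_tq+\dv(qV_q)=0,\qquad V_q=M_p-M_q,\qquad M_q(x)=\EE_{Y\sim q^{\otimes n}}T(x;Y)-x .
\end{equation}
This flow retains the full subsampling bias. Since $V_p=0$, the target is always one of its equilibria.

\section{The Stability Problem}
\label{sec:stab}

We first express stability through a linear operator.
We then treat the uniform target, where Fourier series diagonalize the operator, and finally general targets.
Appendix~\ref{app:notation} collects the notation.

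\textbf{The response operator.}
Start from $q=p$ and move each generated point $x$ to $x+\varepsilon v(x)$.
To first order the field becomes $-\varepsilon Av$, where
\begin{equation}\label{eq:A}
Av(x)=\int A(x,y)v(y)\,p(dy),\qquad
A(x,y)=n\,\EE\bigl[\partial_{y_1}T(x;y,y_2,\dots,y_n)\bigr],
\end{equation}
and $y_2,\dots,y_n\sim p$ are independent.
The matrix $A(x,y)$ is locally bounded, and continuous for $x\ne y$.
Hence $A$ is a Hilbert--Schmidt operator on $L^2(p;\RR^D)$. It need not be symmetric.
The linearized dynamics is $\dot v=-Av$, so eigenvalues with negative real part are growing modes.

We call $p$ \emph{unstable} if the adjoint $A^*$ has a generalized eigenvector whose eigenvalue has negative real part and which is not $p$-a.e.\ normal to $\cM$.
The last condition is automatic when $d=D$. In general it ensures that minibatch noise excites the mode.

\textbf{The uniform target.}
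For the population field and uniform $p$ on $\TT^d$, a density fluctuation of frequency $\xi\neq0$ is damped at a positive rate.
The rate is $(d+1)\tau^2|\xi|^2(1+\tau^2|\xi|^2)^{-(d+3)/2}$ for $\kappa=1$ and $\frac12\tau^2|\xi|^2e^{-\tau^2|\xi|^2/4}$ for $\kappa=2$.
Subsampling reverses some of these signs.

\begin{proposition}[Uniform target]\label{prop:unif}
Let $p$ be uniform on $\TT^d$, let $n\ge2$, and let $T$ be any estimator~\eqref{eq:est}. Then $p$ is unstable
\begin{enumerate}
\item[\rm(i)] for the Gaussian kernel, for every $d\ge1$ and every $\tau>0$;
\item[\rm(ii)] for the Laplace kernel, for every $d\ge3$ and all sufficiently small $\tau$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:unif}. Part (ii), like the general result below, rests on an elementary fact:
\begin{equation}\label{eq:flat}
\text{a continuous positive definite function $b$ with $b(0)-b(z)=o(|z|^2)$ is constant.}
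\end{equation}
Indeed, by Fatou's lemma its spectral measure has zero second moment.

\textbf{General targets.}
When $n\tau^d$ is small, the response kernel has a limit that depends on neither the kernel nor the correction.
Let $\rho=n^{-1/d}$, let $\Omega_d$ be the volume of the unit ball of $\RR^d$, and put $\lambda_x=\Omega_d\,p(x)$.

\begin{lemma}[Nearest-neighbor limit]\label{lem:nn}
Let $d\ge3$, and take a sequence of pairs $(n,\tau)$ with $n\tau^d\to0$ and $n/\log(1/\tau)\to\infty$.
There is a constant $C$, independent of the sequence, such that eventually
$|A(x,y)|\le Cne^{-|x-y|/(4\rho)}+1$ for all $x\neq y$ in $\cM$.
If $x_n$ tends to an interior point $x$ and $(y_n-x_n)/\rho\to z\ne0$, then
\begin{equation}\label{eq:limit}
\tfrac1nA(x_n,y_n)\;\longrightarrow\;a_x(z):=e^{-\lambda_x|z|^d}\bigl(I-d\lambda_x|z|^{d-2}zz^\top\bigr).
\end{equation}
\end{lemma}

\begin{mdframed}
\begin{theorem}[Every target is unstable below the threshold]\label{thm:modes}
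Let $d\ge3$ and $\kappa\in\{1,2\}$, let $p$ be any target as in Section~\ref{sec:prelim}, and let $T$ be any estimator~\eqref{eq:est}.
There are $c,C>0$, independent of $n$ and $\tau$, such that whenever $\tau\le\frac12$ and
\begin{equation}\label{eq:range}
C\log(1/\tau)\;\le\;n\;\le\;c\,\tau^{-d},
\end{equation}
the target is unstable, and $A$ has at least $cn$ eigenvalues with real part below $-c$, counted with algebraic multiplicity.
\end{theorem}
\end{mdframed}

\begin{proof}[Proof sketch]
The limit~\eqref{eq:limit} equals $I+O(|z|^d)$ near the origin, so by~\eqref{eq:flat} it is not positive definite.
This gives $A$ a negative quadratic form on order $n$ directions.
For a non-symmetric operator, that alone does not locate any eigenvalue.
However, the antisymmetric part of $A$ has squared Hilbert--Schmidt norm $o(n)$, which is too small to move order $n$ eigenvalues.
Appendices~\ref{app:nn} and~\ref{app:modes} give the details.
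\end{proof}

\begin{remark}[Low-dimensional examples miss the effect]
We have $a_x=-\nabla^2\psi$, where $\psi=\lambda_x^{-2}(1+\lambda_x|z|)e^{-\lambda_x|z|}$ for $d=1$ and $\psi=(2\lambda_x)^{-1}e^{-\lambda_x|z|^2}$ for $d=2$.
Both functions are positive definite. The mechanism of Theorem~\ref{thm:modes} is therefore absent from planar toy problems.
\end{remark}

\textbf{From linearization to training.}
Two questions remain.
Can the noisy, nonlinear iteration still reach an unstable target?
And does a larger batch restore convergence, although the bias is still present?

\section{The Critical Batch Size}
\label{sec:crit}

\subsection{Failure Below the Threshold}

Fix a closed ball $B\subset\RR^D$ containing $\cM$ in its interior.
Let $\cN_\delta$ be the set of laws $q$ supported in $B$ with $W_1(q,p)\le\delta$.
The ball expresses that features are bounded, as assumed in~\cite{abc}.
On the torus, the support condition is dropped.

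\begin{mdframed}
\begin{theorem}[Almost sure non-convergence]\label{thm:fail}
Suppose that $p$ is unstable, as it is under Theorem~\ref{thm:modes} or Proposition~\ref{prop:unif}. There is $\delta>0$ with the following properties.
\begin{enumerate}
\item[\rm(i)] For every initial generator and every admissible step-size sequence, the iteration~\eqref{eq:train} almost surely has $q_t\notin\cN_\delta$ for infinitely many $t$.
\item[\rm(ii)] There is a smooth field $v$ such that, for all small $\varepsilon>0$, the flow~\eqref{eq:flow} started at $(\mathrm{id}+\varepsilon v)_\#p$ leaves $\cN_\delta$.
\end{enumerate}
\end{theorem}
\end{mdframed}

Thus convergence to $p$ with bounded outputs has probability zero.
On the torus, $\limsup_tW_1(q_t,p)\ge\delta$ almost surely.
The constant $\delta$ does not depend on the step sizes, and the conclusion holds even if training starts at $q_0=p$.

\begin{proof}[Proof sketch]
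At a late time, resample one positive batch, and afterwards feed the two runs identical batches.
With probability bounded below, their difference enters a cone around the unstable modes.
It stays in that cone and grows for as long as both runs remain near $p$, so one of them must leave.
The two runs have the same law, and L\'evy's zero--one law finishes the proof.
See Appendix~\ref{app:fail}.
\end{proof}

\subsection{Convergence Above the Threshold}

\begin{mdframed}
\begin{theorem}[Exact convergence without correction]\label{thm:conv}
Let $p\in C^\infty(\TT^d)$ be positive, with $d\ge1$. Use the Laplace kernel and the standard centroid.
There are $\tau_0,C>0$, depending only on $p$, such that the following holds whenever $\tau\le\tau_0$ and $n\ge C\tau^{-d}$.
There are $\varepsilon_0,K>0$, which may depend on $n$ and $\tau$, such that for every density $q_0$ with $\varepsilon:=\|q_0-p\|_{H^{3d+5}}\le\varepsilon_0$, the flow~\eqref{eq:flow} exists for all time and
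\[
\|q_t-p\|_{H^{d+3}}\le K\varepsilon\,(1+t)^{-2}.
\]
\end{theorem}
\end{mdframed}

\begin{proof}[Proof sketch]
A Laplace transform gives an exact formula for the biased field.
For the Laplace kernel, the finite-batch terms decay in frequency as fast as the population terms, and they are relatively small once $n\tau^d$ is large.
High frequencies are therefore damped, while low frequencies follow a Fokker--Planck equation with equilibrium $p$.
See Appendix~\ref{app:conv}.
\end{proof}

\begin{corollary}[Critical batch size]
In the setting of Theorem~\ref{thm:conv} with $d\ge3$, let $n_c(\tau)$ be the least integer such that its conclusion holds for all $n\ge n_c(\tau)$.
Then $n_c(\tau)=\Theta(\tau^{-d})$ as $\tau\to0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:conv} gives the upper bound.
For small $\tau$, the batch size $n=\lfloor c\tau^{-d}\rfloor$ satisfies~\eqref{eq:range}.
The initial densities in Theorem~\ref{thm:fail}(ii) tend to $p$ in every Sobolev norm, so the conclusion fails for this $n$.
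\end{proof}

\paragraph{On the role of self-normalization.}
If the denominator of the mean shift $T^0-x$ were replaced by a constant, the response kernel would be a positive multiple of $\nabla(ze^{-(|z|/\tau)^\kappa})$ at $z=y-x$.
That kernel is positive semidefinite for every $n$ and $p$.
The instability therefore comes from self-normalization. Sampling noise only triggers it.

\section{Conclusion}

Subsampling decides whether the data distribution is a stable equilibrium of a drifting model.
For the Laplace kernel in dimension $d\ge3$, the deciding quantity is $n\tau^d$, which measures how many batch samples lie within one temperature of a query.
When it is large, the averaged dynamics converges locally to the exact target despite the bias.
When it is small, training almost surely misses the target, and no fixed polynomial correction of the centroid changes this.

\begin{thebibliography}{99}\small
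\bibitem{bala} K.~Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795, 2026.
\bibitem{chizat} L.~Chizat, M.~Colombo, R.~Colombo, X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. Preprint, 2026.
\bibitem{dk} Ju.~L.~Daleckii, M.~G.~Krein. \emph{Stability of Solutions of Differential Equations in Banach Space}. AMS, 1974.
\bibitem{deng} M.~Deng, H.~Li, T.~Li, Y.~Du, K.~He. Generative modeling via drifting. arXiv:2602.04770, 2026.
\bibitem{franz} L.~T.~Franz, S.~Hoffmann, T.~Weiland, B.~Sch\"olkopf, G.~Martius. Drifting fields are not conservative. arXiv:2604.06333, 2026.
\bibitem{jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~Kakade, M.~Jordan. How to escape saddle points efficiently. ICML, 2017.
\bibitem{kahan} W.~Kahan. Spectra of nearly Hermitian matrices. \emph{Proc. Amer. Math. Soc.} 48, 1975.
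\bibitem{lai} C.-H.~Lai et al. A unified view of score-based and drifting models. arXiv:2603.07514, 2026.
\bibitem{lee} H.~Lee, H.~Chun. Identifiability and stability of generative drifting in the companion-elliptic kernel family. arXiv:2604.24196, 2026.
\bibitem{likos} C.~N.~Likos, A.~Lang, M.~Watzlawek, H.~L\"owen. Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials. \emph{Phys. Rev. E} 63, 2001.
\bibitem{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.
\bibitem{simon} B.~Simon. \emph{Trace Ideals and Their Applications}, 2nd ed. AMS, 2005.
\bibitem{sa} A.~St\'ephanovitch, E.~Aamari. Convergence rates for generative drifting flows: fixed-scale obstructions and multihead acceleration. arXiv:2609.15193, 2026.
\bibitem{turan} E.~Turan et al. Generative drifting is secretly score matching: a spectral and variational perspective. Preprint, 2026.
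\bibitem{abc} J.~Zhang, Z.~Deng, J.~Lu, Z.~Wang, R.~Zhang. Analytical correction for subsampling bias in drifting models. arXiv:2604.27239, 2026.
\end{thebibliography}

\appendix

\section{Notation Summary}
\label{app:notation}
\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Notation & Description\\
\midrule
$d$, $D$ & Intrinsic and ambient dimension\\
$n$, $\tau$, $\kappa$ & Batch size, temperature, kernel exponent\\
$\rho=n^{-1/d}$ & Typical spacing within a batch\\
$T$, $M_q$, $V_q$ & Centroid estimator, expected mean shift, averaged field\\
$A$, $a_x$ & Response operator and its nearest-neighbor limit\\
$\cM_x$ & Tangent space of $\cM$ at $x$\\
$\jb{\xi}$ & $(1+|\xi|^2)^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Other symbols are local to each proof. The constants $c,C,K$ may change from line to line.

\section{Proofs for Section~\ref{sec:stab} (The Stability Problem)}

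Write $T=\sum_i\gamma_iy_i$, where the weights $\gamma_i$ are functions of the logits $u_i=\log k(x,y_i)$.
We have $\partial_{u_1}\alpha_i=\alpha_i(\mathbf 1_{i=1}-\alpha_1)$ and $\sum_i\alpha_i|y_i-T^0|\le2\sum_i\alpha_i|y_i-y_1|$.
Hence~\eqref{eq:est} gives
\begin{equation}\label{eq:weights}
\sum_i\gamma_i=1,\qquad|\gamma_i|\le C\alpha_i,\qquad|\partial_{u_1}T|\le C\alpha_1\sum_j\alpha_j|y_j-y_1|,
\end{equation}
with $C$ depending only on the polynomials $P_m$.

\subsection{Proof of Proposition~\ref{prop:unif} (Uniform Target)}
\label{app:unif}

Put $r(z)=n\EE\,T(0;z,y_2,\dots,y_n)$.
This function is periodic and odd, and $A(x,y)=\nabla r(y-x)$.
On fields of frequency $\xi\in2\pi\ZZ^d$, the operator $A$ acts by a matrix of rank at most one, with real trace
\[
\mu(\xi)=\int_{\TT^d}\dv r(z)\,e^{i\xi\cdot z}\,dz .
\]
It suffices to show that $\mu(\xi)<0$ for some $\xi$.

\paragraph{Step 1. Gaussian kernel at imaginary arguments.}
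The lift $z+m$ has weight $w_m=e^{-(z+m)\cdot(z+m)/\tau^2}$, an entire function of $z$.
The only denominators in $T$ are powers of the total weight $S+\sum_mw_m$, where $S\ge0$ comes from the other samples.
For $z=iy$ with $y\in\RR^d$,
\[
\sum_mw_m=e^{|y|^2/\tau^2}\sum_me^{-|m|^2/\tau^2}e^{-2iy\cdot m/\tau^2}\ge c\,e^{|y|^2/\tau^2},
\]
because the last sum is periodic in $y$ and positive by Poisson summation.
So $r$ extends holomorphically to a neighborhood of $i\RR^d$.
On $i\RR^d$, the lift $z+m$ has $|\alpha|\le Ce^{-|m|^2/\tau^2}$, and any other point $y_j$ has $|\alpha_j|\le Ck(0,y_j)e^{-|y|^2/\tau^2}$.
Writing $T-z=\sum_j\gamma_j(y_j-z)$, we get $r(iy)=n\,iy+O(1)$.
Differentiating a weight produces only a linear factor, so $(\dv r)(iy)$ grows at most polynomially.
Its averages over large cubes tend to $nd$ by the divergence theorem.
In particular, $\dv r\not\equiv0$ on $\TT^d$.

\paragraph{Step 2. Conclude (i).}
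Suppose $\mu\ge0$.
On the first coordinate axis, $\dv r(se_1)=\sum_{m\in\ZZ}c_me^{2\pi ims}$ with $c_m=c_{-m}=\sum_{\xi_1=2\pi m}\mu(\xi)\ge0$.
This function is real-analytic, so $\sum_{m\ge0}c_mw^m$ has radius of convergence greater than one.
By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius $R$ is singular at $w=R$.
Step~1 excludes such a singularity.
Hence $(\dv r)(ise_1)=c_0+2\sum_{m\ge1}c_m\cosh(2\pi ms)$ for all real $s$.
Polynomial growth forces $c_m=0$ for $m\ge1$.
The same holds on every axis, and $\mu(0)=0$. So $\dv r\equiv0$, contradicting Step~1.

\paragraph{Step 3. Laplace kernel.}
By~\eqref{eq:weights}, as $\tau\to0$ the function $r$ converges boundedly almost everywhere to $r_0$, which is $n$ times the expected position of the point nearest the origin.
By symmetry, $r_0(z)=nz(1-\Omega_d|z|^d)^{n-1}$ for $|z|<\frac12$.
Suppose $\mu\ge0$ along a sequence $\tau\to0$.
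Then the distribution $\dv r_0$ has nonnegative Fourier coefficients.
It is bounded near $0$, so testing against positive definite mollifiers shows that the coefficients are summable.
Thus $\dv r_0$ is continuous and positive definite.
But it equals $nd-c|z|^d+o(|z|^d)$ with $c>0$, which contradicts~\eqref{eq:flat} for $d\ge3$. \qed

\subsection{Proof of Lemma~\ref{lem:nn} (Nearest-Neighbor Limit)}
\label{app:nn}

\paragraph{Step 1. Remove distant points.}
By compactness and the coarea formula, there is $r_0\in(0,\frac12)$ with the following property.
For all $x\in\cM$ and $r\le r_0$, we have $p(B(x,r))\ge cr^d$, and the law of $|y-x|$ has density at most $Cr^{d-1}$ at $r$.

Delete all points, including lifts, at distance more than $r_0$ from $x$. If $y_1$ is deleted, set the derivative $\partial_{y_1}T$ to zero.
Both before and after deletion, $|\partial_{y_1}T|\le C\tau^{-\kappa}$.
Outside an event of probability $e^{-cn}$, some $y_j$ with $j\ge2$ lies within $r_0/2$ of $x$.
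The deleted points then have total softmax weight at most $Cne^{-c/\tau}$, even after multiplication by a fixed power of their distance.
So deletion changes $A(x,y)$ by at most $Cn\tau^{-\kappa}(e^{-cn}+ne^{-c/\tau})=o(1)$.
We work with the reduced batch from now on.

\paragraph{Step 2. Rescale.}
Put $z_j=(y_j-x)/\rho$, $r_j=|z_j|$ and $\theta=\tau/\rho$. Then $\theta\to0$ and $u_j=-(r_j/\theta)^\kappa$.
Write $z=z_1$ and $r=r_1$.
The estimator commutes with translations and dilations, so in these variables
\begin{equation}\label{eq:deriv}
\partial_{y_1}T=\gamma_1I-\kappa\theta^{-\kappa}r^{\kappa-2}\,(\partial_{u_1}T)\,z^\top .
\end{equation}
Let $z_*$ be the nearest of the other points. If there is none, set $r_*=\infty$; the second term in~\eqref{eq:deriv} is then zero.
Put
\[
s=u_1-u_*=\frac{r_*^\kappa-r^\kappa}{\theta^\kappa},\qquad G=\sum_{j\ne1,*}e^{u_j-u_*}(1+r_j).
\]
Since $\alpha_1\alpha_j\le e^{-|s|}e^{u_j-u_*}$ for $j\neq1$, \eqref{eq:weights} gives
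\begin{equation}\label{eq:dom}
|\partial_{u_1}T|\le Ce^{-|s|}(1+r)(1+r_*+G).
\end{equation}
By Step~1, $r_*$ has density at most $Ct^{d-1}e^{-ct^d}$ at $t$.
Summing over the choices of $*$ and $j$, and using $t'^\kappa-t^\kappa\ge(t'-t)^\kappa$, we also get
\begin{equation}\label{eq:G}
\frac{\EE[G;\,r_*\in dt]}{dt}\le Ct^{d-1}e^{-ct^d}\!\int_t^\infty\! e^{-((t'-t)/\theta)^\kappa}(1+t')^d\,dt'
\le C\theta\,t^{d-1}(1+t)^de^{-ct^d}.
\end{equation}

\paragraph{Step 3. The uniform bound.}
Change variables from $t=r_*$ to $s$, with $ds=\kappa\theta^{-\kappa}t^{\kappa-1}dt$.
The expected norm of the second term in~\eqref{eq:deriv} is at most
\[
Cr^{\kappa-1}(1+r)\int e^{-|s|}\,t^{d-\kappa}(1+t)^de^{-ct^d}\,ds .
\]
Where $t\ge r/2$, the factor depending on $t$ is at most $Ce^{-r}$.
Where $t<r/2$, that factor is bounded and $|s|\ge r^\kappa/2$.
So the whole expression is at most $Ce^{-r/4}$.
For the first term, $\EE|\gamma_1|\le C\Pr(r_*\ge r/2)+Ce^{-r^\kappa/2}\le Ce^{-r/4}$.

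\paragraph{Step 4. The limit.}
Fix $s$, so that $t\to r$.
By the coarea formula and continuity of $p$, the density of $r_*$ at $t$ tends to $d\lambda_xr^{d-1}e^{-\lambda_xr^d}$.
The conditional law of $z_*$ tends to the uniform law on the sphere of radius $r$ in $\cM_x$, which has mean zero.
By~\eqref{eq:G}, $\EE[G\mid r_*=t]\to0$.

Let $\phi(s)$ be the weight $\gamma_1$ in a batch of two points with logit gap $s$.
By~\eqref{eq:weights}, $\phi(-\infty)=0$ and $\phi(\infty)=1$.
As $G\to0$, the remaining points drop out of every sum in~\eqref{eq:est}, so $\partial_{u_1}T-\phi'(s)(z-z_*)\to0$.
With~\eqref{eq:dom}, this gives $\EE[\partial_{u_1}T\mid r_*=t]\to\phi'(s)z$.
By dominated convergence in $s$ and $\int\phi'=1$, the second term in~\eqref{eq:deriv} has limiting mean $-d\lambda_xr^{d-2}e^{-\lambda_xr^d}zz^\top$.
Finally, $\gamma_1-\mathbf 1_{r_*>r}$ is bounded and tends to zero in probability, so $\EE\gamma_1\to e^{-\lambda_xr^d}$. \qed

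\subsection{Proof of Theorem~\ref{thm:modes} (Unstable Modes)}
\label{app:modes}

It suffices to prove the conclusion eventually along every sequence as in Lemma~\ref{lem:nn}, with constants independent of the sequence.
We complexify $L^2(p;\RR^D)$ and write $A=H+S$, with $H$ symmetric and $S$ antisymmetric.
The limit $a_x(z)$ is a symmetric matrix and is even in $z$.
Applying the lemma to both $A(x,y)$ and $A(y,x)$, dominated convergence gives
\begin{equation}\label{eq:hs}
\|A\|_\HS^2\le Cn,\qquad\|S\|_\HS^2=o(n).
\end{equation}

\paragraph{Step 1. A test operator.}
Fix an interior point $x_0$ and a unit vector $e\in\cM_{x_0}$.
On $\cM_{x_0}$, the function $b(z)=e\cdot a_{x_0}(z)e$ is even, integrable and equal to $1+O(|z|^d)$.
By~\eqref{eq:flat}, its Fourier transform is negative at some $\xi\in\cM_{x_0}$.
For small $\epsilon>0$, the function $w(z)=e^{-\epsilon|z|^2}\cos(\xi\cdot z)$ therefore satisfies $\int_{\cM_{x_0}}bw<0$. It is positive definite on $\RR^D$.

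Let $v(x)$ be the projection of $e$ onto $\cM_x$, multiplied by a continuous cutoff with values in $[0,1]$ that equals one at $x_0$.
Let $W$ be the operator on $L^2(p)$ with kernel
\[
W(x,y)=n\,w\bigl((y-x)/\rho\bigr)\,v(x)v(y)^\top .
\]
On the torus we use a Euclidean chart around $x_0$.
Then $W\ge0$ and $\tr W\le n$. Schur's test gives $\|W\|\le C$, so $\|W\|_\HS^2\le Cn$.
By the lemma,
\[
\frac1n\tr(HW)\longrightarrow\int p(x)\int_{\cM_x}w(z)\,v(x)\cdot a_x(z)v(x)\,dz\;p(dx)=:-3c_1 .
\]
By continuity, $c_1>0$ if the cutoff has small enough support.

\paragraph{Step 2. Compare $H$ with the eigenvalues.}
List the nonzero eigenvalues $\mu_j$ of $A^*$ with multiplicity, starting with the $m$ eigenvalues whose real part is below $-c_1$.
We use two classical facts~\cite[Chapters 1 and 3]{simon}.
Gram--Schmidt applied to the Jordan chains gives orthonormal vectors $e_j$ with $\jb{A^*e_j,e_j}=\mu_j$, and so $\sum_j|\mu_j|^2\le\|A\|_\HS^2$.
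Lidskii's theorem gives $\tr (A^*)^2=\sum_j\mu_j^2$.

Put $\Lambda=\sum_j(\re\mu_j)\,e_je_j^*$. Then $\tr(H\Lambda)=\|\Lambda\|_\HS^2$, and
\[
\|H\|_\HS^2-\|S\|_\HS^2=\re\sum_j\mu_j^2\le\|\Lambda\|_\HS^2 .
\]
It follows that $\|H-\Lambda\|_\HS^2=\|H\|_\HS^2-\|\Lambda\|_\HS^2\le\|S\|_\HS^2=o(n)$.

\paragraph{Step 3. Count.}
By Steps 1 and 2, eventually $\sum_j(\re\mu_j)\jb{We_j,e_j}=\tr(\Lambda W)\le-2c_1n$.
The terms with $j>m$ contribute at least $-c_1\tr W\ge-c_1n$. Therefore
\[
c_1n\le\sum_{j\le m}|\mu_j|\jb{We_j,e_j}\le C\sqrt m\,\|A\|_\HS\le C\sqrt{mn},
\]
which gives $m\ge cn$.
Moreover, $We_j\ne0$ for some $j\le m$.
Since $W$ annihilates normal fields, this $e_j$ is not normal to $\cM$.
It is a combination of generalized eigenvectors for $\mu_1,\dots,\mu_m$, so one of those is not normal either. \qed

\section{Proofs for Section~\ref{sec:crit} (The Critical Batch Size)}

\subsection{Proof of Theorem~\ref{thm:fail} (Almost Sure Non-Convergence)}
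\label{app:fail}

Here $n$ and $\tau$ are fixed, and all constants may depend on them.
The function $T(x;Y)-x$ is bounded and Lipschitz on bounded sets.
On the torus, we let generators take values in $B=\RR^d$ and use periodicity in place of compactness.

\paragraph{Step 1. The noise reaches the unstable modes.}
Choose $\beta>0$ so that $A$ has no eigenvalue of real part $-\beta$, and the eigenvalue in the definition of instability has real part below $-\beta$.
Let $P$ be the finite-rank Riesz projection of $A$ for $\{\re\mu<-\beta\}$.
For independent $Y,Y'\sim p^{\otimes n}$, put $\varphi=T(\cdot;Y)-T(\cdot;Y')$.
We claim that, for some $\pi_0>0$,
\begin{equation}\label{eq:excite}
\Pr\bigl(\|PA\varphi\|\ge\pi_0\bigr)\ge\pi_0 .
\end{equation}
Otherwise $P\varphi=0$ almost surely, because $A$ is invertible on the range of $P$.
For each $\ell$ in the range of $P^*$, the continuous function $Y\mapsto\jb{\ell,T(\cdot;Y)-\mathrm{id}}$ is then constant on $\cM^n$.
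Differentiating in $y_1$ along $\cM$ and averaging over the other points shows that $A^*\ell$ is normal to $\cM$.
But $A^*$ maps the range of $P^*$ onto itself, so this contradicts instability.

\paragraph{Step 2. An indefinite Lyapunov form.}
Put $G=-A-\beta$. For $\omega\in L^2(p)$, define the bounded quadratic forms
\[
Q_u(\omega)=\int_0^\infty\|e^{-tG}P\omega\|^2dt,\qquad Q_s(\omega)=\int_0^\infty\|e^{tG}(1-P)\omega\|^2dt .
\]
Their derivatives in the direction $-A\omega$ are $2\beta Q_u+\|P\omega\|^2$ and $2\beta Q_s-\|(1-P)\omega\|^2$, respectively.
For $\Xi=(\omega,\Delta)\in L^2(p)\oplus L^2(\nu)$, set
\[
F(\Xi)=\Gamma Q_u(\omega)-Q_s(\omega)-\tfrac\beta4\|\Delta\|^2,\qquad J(\Xi)=F(\Xi)/\|\Xi\|^2 .
\]
Let $C_0=1+(1+\|A\|)\sup|\varphi|$, where the supremum runs over queries and batches.
Fix $\Gamma\ge1$ so large that
\begin{equation}\label{eq:cone}
\|P\omega\|\ge\pi_0/2\ \text{ and }\ \|\Xi\|\le C_0\quad\Longrightarrow\quad F(\Xi)\ge1 .
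\end{equation}

\paragraph{Step 3. Two generators near the target.}
Let $g,g'$ have laws $q,q'\in\cN_\delta$, and put $\Delta=g-g'$.
Replacing the $n$ samples one at a time gives
\[
M_q-M_{q'}=\int\!\!\int_0^1A_{q,q'}(\cdot,g'+s\Delta)\,\Delta\,ds\,d\nu .
\]
Here $A_{q,q'}(x,y)$ is the sum over $i=1,\dots,n$ of $\EE\,\partial_{y_1}T(x;y,y_2,\dots,y_n)$, with $i-1$ of the other points drawn from $q$ and the rest from $q'$.

The derivatives of $T$ are bounded, and they are uniformly continuous where the query stays away from the samples.
Since $p$ has no atoms, $\sup_xq(B(x,r))$ is small when $r$ and $\delta$ are small.
Hence, as $\delta\to0$, the supremum norm and Lipschitz constant of $V_q$ on $B$ tend to zero.
Also $A_{q,q'}\to A$ boundedly, and uniformly away from the diagonal.

Let $\tilde R$ be a mollification, in both variables, of $R(x,y)=n\EE[T(x;y,y_2,\dots,y_n)-x]$, where $y_2,\dots,y_n\sim p$. Put $\tilde A=\partial_y\tilde R$.
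Given $\epsilon>0$, we can choose first the mollifier and then $\delta$ so that
\[
\sup_{y\in B}\|A_{q,q'}(\cdot,y)-\tilde A(\cdot,y)\|_{L^2(q')}\le\epsilon\qquad\text{for all }q,q'\in\cN_\delta .
\]
Taking $q=q'=p$ shows that $\|A-\tilde A\|\le\epsilon$.
Below, $K$ may depend on the mollifier, while $C$, $c$ and the constants in $O(\cdot)$ do not.
We shrink $\delta$ in terms of $K$ and $\epsilon$ as needed.

Define the smooth field
\[
\omega=\int\bigl[\tilde R(\cdot,g)-\tilde R(\cdot,g')\bigr]d\nu=\int\!\!\int_0^1\tilde A(\cdot,g'+s\Delta)\,\Delta\,ds\,d\nu .
\]
It satisfies $|\omega|\le C\min(1,\|\Delta\|)$ and $|\nabla\omega|\le K\|\Delta\|$.
By Minkowski's inequality, $\|M_q-M_{q'}-\omega\|_{L^2(q')}\le\epsilon\|\Delta\|$.
The mean velocity of $\Xi=(\omega,\Delta)$ is $b=(b_\omega,b_\Delta)$, where
\[
b_\Delta=V_q(g)-V_{q'}(g'),\qquad b_\omega=\int\bigl[\tilde A(\cdot,g)V_q(g)-\tilde A(\cdot,g')V_{q'}(g')\bigr]d\nu .
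\]
Since $V_q$ has a small Lipschitz constant, $\|b_\Delta+\omega(g')\|\le2\epsilon\|\Delta\|$.
Since $V_q$ is uniformly small,
\[
b_\omega=\int\tilde A(\cdot,g')\,b_\Delta\,d\nu+O(\epsilon\|\Delta\|)=-\int\tilde A(\cdot,y)\omega(y)\,q'(dy)+O(\epsilon\|\Delta\|).
\]
Replacing $q'$ by $p$ costs at most $K\delta\|\Delta\|$ in this integral, and at most $K\delta\|\Delta\|^2$ in $\int|\omega|^2dq'$. Therefore
\[
\|b_\omega+A\omega\|\le C\epsilon\|\Delta\|,\qquad\|b_\Delta\|\le\|\omega\|+3\epsilon\|\Delta\| .
\]
In particular $\|b\|\le C\|\Xi\|$. By Step~2, for small $\epsilon$,
\begin{equation}\label{eq:drift}
F'(\Xi)b\ge2\beta F+\tfrac{\beta^2}2\|\Delta\|^2+\tfrac12\|\omega\|^2-\tfrac\beta2\|\Delta\|\|\omega\|-C\epsilon\|\Delta\|^2\ge2\beta F+c\|\Xi\|^2 .
\end{equation}

Now update both generators by~\eqref{eq:train}, with the same $(Y,Z)$ and step size $\eta\le1$.
Their velocities differ pointwise by at most $C(|\Delta|+\sum_i|\Delta(Z^i)|)$, where $Z^i$ are the entries of $Z$.
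Also, $(y,a)\mapsto\tilde R(x,y+\eta a)-\tilde R(x,y)-\eta\tilde A(x,y)a$ has Lipschitz constant at most $K\eta^2$ for bounded $a$.
Hence the updated pair has
\begin{equation}\label{eq:step}
\Xi^+=\Xi+\eta(b+\chi)+e,\qquad\EE\chi=0,\quad\EE\|\chi\|^2\le K\|\Xi\|^2,\quad\EE\|e\|^2\le K\eta^4\|\Xi\|^2 .
\end{equation}

\paragraph{Step 4. One of two coupled runs escapes.}
Take $t$ large and condition on the history $\mathcal F_t$ that determines $g_t$. Suppose $q_t\in\cN_\delta$.
Create a second run $g'$ by resampling $Y_t$ and keeping all other batches.
At time $t+1$,
\[
\Delta=\eta_t\,\varphi(g_t),\qquad\|\omega/\eta_t-A\varphi\|\le C\epsilon+K(\delta+\eta_t).
\]
Choose $\epsilon$, and then $\delta$, so small that \eqref{eq:cone} applies to $\Xi/\eta_t$ on the event in~\eqref{eq:excite}, for all large $t$.
These choices do not depend on $g_0$ or on the step sizes.
Thus $J(\Xi_{t+1})\ge C_0^{-2}$ with probability at least $\pi_0$. Condition further on such an outcome.

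By~\eqref{eq:drift}, $J'(\Xi)b\ge c-CJ$ when $J\ge0$.
Fix $j_0\in(0,C_0^{-2}]$ so that $J'(\Xi)b\ge0$ whenever $0\le J\le j_0$.
Stop the pair when one of the two laws leaves $\cN_\delta$, or when $J<j_0/2$.
On $\{J\ge j_0/4\}$, both $\Psi=J$ and $\Psi=\log F$ satisfy $\|\Psi'\|\le C/\|\Xi\|$ and $\|\Psi''\|\le C/\|\Xi\|^2$.

Fix a small $\epsilon_1>0$, and consider, up to the stopping time, the sums
\[
\sum_i\frac{\|\Xi_{i+1}-\Xi_i\|^2}{\|\Xi_i\|^2},\qquad\sum_i\frac{\|e_i\|}{\|\Xi_i\|},\qquad\sum_i\eta_i\Psi'(\Xi_i)\chi_i .
\]
By~\eqref{eq:step}, the first two have mean at most $K\sum_{i>t}\eta_i^2$. The third is a martingale whose variance obeys the same bound.
By the inequalities of Markov and Doob, for large $t$ all their partial sums stay within $\epsilon_1$ with probability at least $\frac12$.
On that event, Taylor's formula gives, for $t<s\le s'$ up to the stopping time,
\[
\Psi(\Xi_{s'})\ge\Psi(\Xi_s)+\sum_{s\le i<s'}\eta_i\Psi'(\Xi_i)b_i-C\epsilon_1 .
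\]
Take $\Psi=J$. One step changes $J$ by at most $C\sqrt{\epsilon_1}$, and its drift is nonnegative on $[0,j_0]$.
For small $\epsilon_1$, it therefore never falls below $j_0/2$.
Now take $\Psi=\log F$. By~\eqref{eq:drift} its drift is at least $2\beta$, so $F\to\infty$ unless the pair is stopped.
But $F\le\Gamma Q_u(\omega)\le C$.
Hence one of the two runs leaves $\cN_\delta$.

\paragraph{Step 5. Conclude.}
Let $E_t$ be the event that $q_s\in\cN_\delta$ for all $s\ge t$.
The two runs have the same conditional law, so Step~4 gives $\Pr(E_t\mid\mathcal F_t)\le1-\pi_0/4$ for all large $t$.
This bound is trivial when $q_t\notin\cN_\delta$.
For fixed $s$, we have $E_s\subset E_t$ when $t\ge s$, and $\Pr(E_s\mid\mathcal F_t)\to\mathbf 1_{E_s}$ by L\'evy's zero--one law.
So $\Pr(E_s)=0$ for every $s$, which proves (i).

For (ii), fix a realization of $\varphi$ with $\|PA\varphi\|\ge\pi_0$, and a smooth $v$ uniformly close to it on $B$.
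Take $\nu=p$, the stationary solution $g'=\mathrm{id}$, and the solution of $\dot g=V_q(g)$ started at $\mathrm{id}+\varepsilon v$.
As in Step~4, $F>0$ initially for all small $\varepsilon$.
By~\eqref{eq:drift}, $\dot F\ge2\beta F$ while $q\in\cN_\delta$.
Since $F\le C$, the flow leaves $\cN_\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:conv} (Exact Convergence)}
\label{app:conv}

Put $\lambda=n\tau^d$.
In Steps 1--4, constants are independent of $n$ and $\tau$, and $o(1)$ refers to the joint limit $\tau\to0$, $\lambda\to\infty$.

\paragraph{Step 1. An exact formula for the biased field.}
Let $k(z)=\sum_me^{-|z+m|/\tau}$ and $N(z)=\sum_m(z+m)e^{-|z+m|/\tau}$, with sums over $\ZZ^d$. For $u>0$, define
\[
G_uh(x)=\int_{\TT^d} N(z)e^{-uk(z)}h(x+z)\,dz,\qquad \Lambda_uh(x)=\int_{\TT^d}\bigl(1-e^{-uk(z)}\bigr)h(x+z)\,dz .
\]
Apply $1/S=\int_0^\infty e^{-uS}du$ to the softmax denominator. By independence,
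\begin{equation}\label{eq:exact}
M_q=n\int_0^\infty(1-\Lambda_uq)^{n-1}\,G_uq\,du .
\end{equation}
With $L_u=1-\Lambda_up$, the derivative at $q=p$ is
\begin{equation}\label{eq:lin}
M'h=n\int_0^\infty L_u^{n-1}\,G_uh\,du-n(n-1)\int_0^\infty L_u^{n-2}\,(G_up)\,\Lambda_uh\,du .
\end{equation}

\paragraph{Step 2. Fourier multipliers.}
Let $c_d=\int_{\RR^d}e^{-|z|}dz$. We claim that the multipliers $g_u,l_u$ of $G_u,\Lambda_u$ satisfy
\begin{align}
g_u(\xi)&=(d+1)c_d\tau^{d+2}\jb{\tau\xi}^{-d-3}\bigl(i\xi+O(u(1+u)^C|\xi|)\bigr),\label{eq:g}\\
l_u(\xi)&=c_d\tau^d\jb{\tau\xi}^{-d-1}\,u\,\bigl(1+O(u(1+u)^C)\bigr),\label{eq:l}\\
|l_u(\xi+2\pi e_i)-l_u(\xi)|&\le Cu(1+u)^C\tau^{d+1}\jb{\tau\xi}^{-d-2}.\label{eq:dl}
\end{align}
The leading terms are the exact Fourier coefficients of $N$ and $uk$.
For the errors, use the variable $\zeta=z/\tau$ on the centered period cell.
Suppose a periodic function $f\in W^{j,\infty}$ satisfies
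\[
|\partial^af(\zeta)|\le E\,(1+|\zeta|^{j-|a|})\,e^{-|\zeta|/2}\qquad(\zeta\ne0,\ |a|\le d+j+1).
\]
Then $|\int fe^{i\tau\xi\cdot\zeta}d\zeta|\le CE\jb{\tau\xi}^{-d-j}$.
To see this for $|\tau\xi|\ge1$, integrate by parts $j$ times, cut off smoothly at $|\zeta|\asymp1/|\tau\xi|$, and integrate the outer piece by parts $d+1$ more times.

Near the origin, $|\partial^a_\zeta k|\le C|\zeta|^{1-|a|}$ for $|a|\ge1$, and $N/\tau$ is $\zeta e^{-|\zeta|}$ plus a smooth odd function.
By the Leibniz rule, the hypothesis holds in the following three cases.
\begin{itemize}
\item $f=\tau^{-1}N(e^{-uk}-1)$, with $j=2$ and $E=Cu(1+u)^C$. This $f$ is odd, so its transform is also at most $CE|\tau\xi|$. This gives~\eqref{eq:g}.
\item $f=1-e^{-uk}-uk$, with $j=1$ and $E=Cu^2(1+u)^C$. This gives~\eqref{eq:l}.
\item $f=\tau^{-1}(e^{2\pi i\tau\zeta_i}-1)(1-e^{-uk})$, with $j=2$ and $E=Cu(1+u)^C$. This gives~\eqref{eq:dl}.
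\end{itemize}

\paragraph{Step 3. The symbol of the linearization.}
We first show that $L_u\le(1+u)^{-c\tau^d}$.
For $u\le e$, we have $\Lambda_up\ge cu\tau^d$.
For $e<u\le e^{\sqrt d/\tau}$, we have $uk\ge1$ on a ball of radius $\tau\log u$, so $\Lambda_up\ge c\tau^d\log u$.
For larger $u$, we have $uk\ge\sqrt u$ everywhere, so $L_u\le e^{-\sqrt u}$.

Also $|\partial_x^a\Lambda_up|\le C_au\tau^d$. So for each fixed $a$, for $j\in\{1,2\}$ and large $\lambda$,
\[
|\partial_x^aL_u^{n-j}|\le C_a(1+\lambda u)^{|a|}(1+u)^{-c\lambda}.
\]
Substitute $u=w/\lambda$ in~\eqref{eq:lin}.
For fixed $w$, \eqref{eq:g} and~\eqref{eq:l} give $L_u^{n-j}\to e^{-c_dwp}$ and $\tau^{-d-2}G_up\to(d+1)c_d\nabla p$, in every $C^a$ norm.
The last display justifies dominated convergence in $w$. We obtain
\[
pM'h=(d+1)\tau^2\sum_\xi(b_1+b_2)(x,\xi)\,\hat h(\xi)e^{i\xi\cdot x},
\]
where $b_1,b_2$ come from the two terms of~\eqref{eq:lin}, $b_2$ is real, and
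\begin{equation}\label{eq:symbol}
\begin{gathered}
b_1=\jb{\tau\xi}^{-d-3}\bigl(i\xi+o(1)|\xi|\bigr),\qquad b_2=-\jb{\tau\xi}^{-d-1}\bigl(\nabla\log p+o(1)\bigr),\\
b_2(x,\xi+2\pi e_i)-b_2(x,\xi)=O\bigl(\tau\jb{\tau\xi}^{-d-2}\bigr).
\end{gathered}
\end{equation}
The errors are uniform in $\xi$, in any fixed $C^a$ norm in $x$.

\paragraph{Step 4. Dissipation.}
Put $\mathcal Lh=\dv(pM'h)/((d+1)\tau^2)$, $\sigma=d+3$, $s=3d+5$ and $m=(d+1)/2$.
For real $h$ of mean zero, let
\[
\|h\|_j^2=\sum_\xi|\xi|^{2j}|\hat h(\xi)|^2,\qquad\mathcal D_j=\sum_\xi|\xi|^{2j+2}\jb{\tau\xi}^{-d-3}|\hat h(\xi)|^2 .
\]
Take $j\in\{\sigma,s\}$. Then $\mathcal D_j\ge c\|h\|_{j-m}^2\ge c\|h\|_3^2$.
Writing $\hat b$ for Fourier coefficients in $x$,
\[
(\mathcal Lh,h)_j=\sum_{\xi,\xi'\ne0}|\xi'|^{2j}\,i\xi'\cdot(\hat b_1+\hat b_2)(\xi'-\xi,\xi)\;\hat h(\xi)\overline{\hat h(\xi')}.
\]
These coefficients decay like any fixed power of $\jb{\xi'-\xi}^{-1}$, so the weights at $\xi$ and $\xi'$ can be interchanged.
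By Schur's test, $b_1$ contributes $-(1+o(1))\mathcal D_j$.
Since $b_2$ is real, symmetrizing in $(\xi,\xi')$ replaces its coefficient by
\[
\tfrac i2\Bigl[|\xi'|^{2j}\xi'\cdot\hat b_2(\xi'-\xi,\xi)-|\xi|^{2j}\xi\cdot\hat b_2(\xi'-\xi,\xi')\Bigr].
\]
By~\eqref{eq:symbol}, this is at most $C_a|\xi|^{2j}\jb{\tau\xi}^{-d-1}\jb{\xi'-\xi}^{-a}$ for any fixed $a$.
The weight $|\xi|^{2j}\jb{\tau\xi}^{-d-1}$ is $|\xi|^{-2}+\tau^2$ times the weight in $\mathcal D_j$.
For small $\tau$, all but a fixed finite set of frequencies can therefore be absorbed, and
\begin{equation}\label{eq:high}
(\mathcal Lh,h)_j\le-\tfrac12\mathcal D_j+C_1\|h\|_0^2 .
\end{equation}

To control the low frequencies, solve $-\dv(p\nabla\phi)=h$ and put $\|h\|_*^2=\int p|\nabla\phi|^2\le C\|h\|_0^2$.
The associated inner product satisfies $(f,h)_*=\int f\phi$.
By~\eqref{eq:symbol} and $|\jb{\tau\xi}^{-a}-1|\le C\tau^2|\xi|^2$, the function $\mathcal Lh$ differs from $\dv(p\nabla(h/p))$ by $o(1)\|h\|_3$ in $H^{-1}$. Hence
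\[
(\mathcal Lh,h)_*\le-\int h^2/p+o(1)\,\mathcal D_j .
\]
Put $C_2=C_1\max p$ and $\mathcal E_j=\|h\|_j^2+C_2\|h\|_*^2\asymp\|h\|_j^2$.
Together with~\eqref{eq:high}, for $\tau\le\tau_0$ and $\lambda\ge C$,
\begin{equation}\label{eq:diss}
(\mathcal Lh,h)_j+C_2(\mathcal Lh,h)_*\le-c\|h\|_{j-m}^2 .
\end{equation}

\paragraph{Step 5. The nonlinear flow.}
Now fix $n$ and $\tau$, and let $K$ depend on them.
With $h=q-p$ and $U=M_q-M_p$, the flow reads
\[
\partial_th=\dv(pM'h)+\dv\bigl(p(U-M'h)\bigr)+\dv(hU).
\]
The integrand of~\eqref{eq:exact} is a product of convolutions of $q$ with $e^{-uk}$ and $Ne^{-uk}$.
These kernels have Lipschitz norm at most $K(1+u)e^{-u\min k}$, and $\min k>0$. So each convolution gains one derivative, with a bound integrable in $u$.
For $\|h\|_\sigma\le1$ and $j\in\{\sigma,s\}$, Moser's product inequality gives
\[
\|U\|_{H^{j+1}}\le K\|h\|_j,\qquad\|U-M'h\|_{H^{j+1}}\le K\|h\|_\sigma\|h\|_j .
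\]
The velocity is one derivative smoother than the density and depends on it in a locally Lipschitz way.
The usual iteration for transport equations therefore gives a unique local solution in $H^s$, which continues as long as $\|h\|_s$ stays bounded.

Since $\sigma>d/2+1$, the standard commutator estimate gives
\[
|(\dv(hU),h)_j|\le K\bigl(\|\nabla U\|_\infty\|h\|_j+\|h\|_{W^{1,\infty}}\|U\|_{H^{j+1}}\bigr)\|h\|_j\le K\|h\|_\sigma\|h\|_j^2 .
\]
In the inner product $(\cdot,\cdot)_*$, the nonlinear terms are at most $K\|h\|_\sigma^3$. With~\eqref{eq:diss},
\[
\dot{\mathcal E}_j\le-K^{-1}\|h\|_{j-m}^2+K\|h\|_\sigma\,\mathcal E_j,\qquad j\in\{\sigma,s\}.
\]
Consider the maximal interval on which $\|h\|_\sigma\le1$ and $\int_0^t\|h\|_\sigma\le1$.
On it, Gr\"onwall's inequality gives $\|h\|_s\le K\varepsilon$.
Since $s-\sigma=4m$, interpolation gives $\|h\|_\sigma\le\|h\|_{\sigma-m}^{4/5}\|h\|_s^{1/5}$.
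So $y=\mathcal E_\sigma\exp(-K\int_0^t\|h\|_\sigma)$ satisfies $\dot y\le-K^{-1}\varepsilon^{-1/2}y^{5/4}$, with $y(0)\le K\varepsilon^2$.
Integrating gives $y\le K\varepsilon^2(1+t)^{-4}$, that is, $\|h\|_\sigma\le K\varepsilon(1+t)^{-2}$.
For small $\varepsilon_0$, this strictly improves both conditions that define the interval, so the interval is $[0,\infty)$. \qed

\section{Limitations and Future Work}

Our results are theoretical, and they concern a generator that fits its regression target exactly. A neural parametrization changes the linearized dynamics and may damp fine-scale modes.
We use separate softmaxes with equally many positives and negatives. Self-masking and the joint normalization used in some implementations~\cite{deng,franz} are not covered.

The constants in~\eqref{eq:range} depend on the target, and the smallest batch sizes are treated only for the uniform target.
We do not quantify $\delta$ or describe what training approaches in place of $p$.
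The convergence theorem is local, is proved on the torus, and concerns the averaged flow.
Convergence of the stochastic iteration above the threshold remains open, as does the behavior between $c\tau^{-d}$ and $C\tau^{-d}$, where a correction such as ABC might change the constant.

\end{document}
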